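\documentclass[twoside]{article}

\title{\sc A Short Proof that Elementary Triplets Represent Independence Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}

\def\ci{\perp}
\newcommand{\M}{\mathcal{M}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\el}{\mathrm{el}}

\begin{document}
\maketitle

\begin{abstract}
Semigraphoids, graphoids and compositional graphoids are in bijection with the sets of elementary triplets that satisfy the corresponding elementary properties. Mat\'u\v{s} proved this for semigraphoids, and Pe\~na deduced the other two cases from that result by two further inductions. We give a short proof of the whole statement from the definitions. We write contraction, intersection and composition as one rule, and lift this rule from singletons to sets by a single induction on Hamming distance.
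\end{abstract}

\section{Introduction}\label{sec:introduction}

In this paper, we simplify the proof of the representation theorem on which Pe\~na's work on elementary triplets is built \cite[Lemma 1]{Pena}. The theorem says that a semigraphoid, graphoid or compositional graphoid is determined by its independences between single variables, and it characterizes the sets of such independences that can occur. The semigraphoid case is due to Mat\'u\v{s} \cite[Proposition 1]{Matus}; see also \cite[Lemma 2.2]{Studeny}. Pe\~na cites that case and then treats intersection and composition by two different inductions, in nineteen numbered steps. Malouche, Rajaratnam and Rolfs \cite[Section 5]{MRR} had also shown that, in a semigraphoid, these two properties are equivalent to their elementary versions. They use the duality that exchanges intersection and composition \cite[Lemma 3.1]{MRR}. Duality saves one of the two arguments, but the other one and Mat\'u\v{s}'s proposition are still needed to obtain the theorem.

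Our proof assumes none of these results, and it handles contraction, intersection and composition with the same few lines. Two of its ingredients are known. One is that each of the three properties derives $I \ci JK | L$ from two of the same four triplets, a view set out by Boege \cite[Section 1]{Boege}. The other is the standard argument that a semigraphoid is determined by its elementary triplets, which we repeat at the end of the proof. What we add is the induction that lifts the three properties. Instead of splitting $J$ or $K$ into parts, it keeps them fixed and moves the conditioning set. We have not seen this induction elsewhere.\footnote{We have not seen the original text of the proofs in \cite{Matus} and \cite[Section 5]{MRR}. Our account of them follows \cite{Pena} and the earlier sections of \cite{MRR}.}

Section \ref{sec:preliminaries} fixes the notation. Section \ref{sec:representation} states and proves the theorem. Section \ref{sec:operations} recovers the results on closure and membership in \cite{Pena}, and Section \ref{sec:discussion} explains where the saving comes from.

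\section{Preliminaries}\label{sec:preliminaries}

We follow the notation of \cite{Pena}. The set $V$ is finite, juxtaposition means union and is performed before set difference, and an element is identified with its singleton. Two subsets of $V$ \emph{agree on} $X$ if they contain the same elements of $X$, and they \emph{agree outside} $X$ if they agree on $V \setminus X$. Their \emph{distance} is the number of elements on which they disagree.

A \emph{triplet} $I \ci J | K$ consists of pairwise disjoint subsets of $V$, with $I$ and $J$ non-empty. It is \emph{elementary} when $I$ and $J$ are singletons. We write $I \ci_{\M} J | K$ when it belongs to a set of triplets $\M$. Such a set may have the following properties, each required whenever all the expressions in it are triplets:
\begin{itemize}
\item[(CI0)] $I \ci J | K \Leftrightarrow J \ci I | K$.
\item[(CI1)] $I \ci J | KL,\ I \ci K | L \Leftrightarrow I \ci JK | L$.
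\item[(CI2)] $I \ci J | KL,\ I \ci K | JL \Rightarrow I \ci J | L,\ I \ci K | L$.
\item[(CI3)] $I \ci J | L,\ I \ci K | L \Rightarrow I \ci J | KL,\ I \ci K | JL$.
\end{itemize}
The forward implication in CI1 is contraction, CI2 is intersection, and CI3 is composition. The lists CI0-1, CI0-2 and CI0-3 define semigraphoids, graphoids and compositional graphoids. The counterparts for a set of elementary triplets $\E$ are:
\begin{itemize}
\item[(ci0)] $i \ci j | K \Leftrightarrow j \ci i | K$.
\item[(ci1)] $i \ci j | kL,\ i \ci k | L \Leftrightarrow i \ci k | jL,\ i \ci j | L$.
\item[(ci2)] $i \ci j | kL,\ i \ci k | jL \Rightarrow i \ci j | L,\ i \ci k | L$.
\item[(ci3)] $i \ci j | L,\ i \ci k | L \Rightarrow i \ci j | kL,\ i \ci k | jL$.
\end{itemize}

The \emph{components} of $I \ci J | K$ are the elementary triplets $i \ci j | M$ with $i \in I$, $j \in J$ and $K \subseteq M \subseteq IJK \setminus ij$. Let $e(\M)$ be the set of all components of members of $\M$, and let $m(\E)$ be the set of triplets all of whose components are in $\E$. Let $\el(\M)$ be the set of elementary members of $\M$. An elementary triplet is its own only component, so $\E = \el(m(\E)) \subseteq e(m(\E)) \subseteq \E$. Hence, for every $\E$,
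\begin{equation}\label{eq:inverse}
\el(m(\E)) = e(m(\E)) = \E.
\end{equation}

\section{Representation}\label{sec:representation}

The following is \cite[Lemma 1]{Pena} in full, including the semigraphoid case.

\begin{theorem}\label{the:main}
Let $r \in \{1,2,3\}$.
\begin{itemize}
\item[(a)] If a set of elementary triplets $\E$ satisfies ci0-$r$, then $m(\E)$ satisfies CI0-$r$ and $\E = e(m(\E)) = \el(m(\E))$.
\item[(b)] If a set of triplets $\M$ satisfies CI0-$r$, then $e(\M)$ satisfies ci0-$r$, $\M = m(e(\M))$ and $e(\M) = \el(\M)$.
\end{itemize}
\end{theorem}

\begin{proof}
For any $C \subseteq V$, which may meet $I$ and $J$, let $[I,J]_C$ stand for $I \ci_{m(\E)} J | C \setminus IJ$. The definition of $m(\E)$ then reads
\begin{equation}\label{eq:def}
[I,J]_C \ \Leftrightarrow\ [i,j]_S \text{ for all $i \in I$, $j \in J$ and $S$ agreeing with $C$ outside $IJ$.}
\end{equation}
For disjoint non-empty sets $I$, $J$ and $K$, consider the rule
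\begin{equation}\label{eq:rule}
[I,J]_C,\ [I,K]_C \ \Rightarrow\ [I,JK]_C. \tag{R}
\end{equation}
Its converse always holds, by (\ref{eq:def}). With $L = C \setminus IJK$, its conclusion is $I \ci JK | L$. We single out three types of instance:
\begin{center}
\begin{tabular}{ccll}
type & $C \cap JK$ & $[I,J]_C$ & $[I,K]_C$\\
\hline
1 & $K$ & $I \ci J | KL$ & $I \ci K | L$\\
2 & $JK$ & $I \ci J | KL$ & $I \ci K | JL$\\
3 & $\emptyset$ & $I \ci J | L$ & $I \ci K | L$
\end{tabular}
\end{center}
If $I$, $J$ and $K$ are singletons, then ci$q$ gives the instances of type $q$. Indeed, the premises are two of the four components of the conclusion, and ci$q$ supplies the other two.

\medskip
\underline{Proof that ci$q$ implies every instance of (R) of type $q$}
\smallskip

Assume $[I,J]_C$ and $[I,K]_C$, and fix $i \in I$. By (\ref{eq:def}), we must prove $[i,x]_S$ for all $x \in JK$ and all $S$ agreeing with $C$ outside $IJK$. We use induction on the distance from $S$ to $C$.

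Let $x = j \in J$. If $S$ agrees with $C$ on $K$, as it does at distance zero, then $[i,j]_S$ follows from $[I,J]_C$ by (\ref{eq:def}). Otherwise, $S$ and $C$ disagree on some $k \in K$. Let $T$ agree with $C$ on $jk$ and with $S$ elsewhere. Then $T$ is closer to $C$ than $S$ is, so $[i,j]_T$ and $[i,k]_T$ hold by induction. Since $T$ agrees with $C$ on $jk$, these are the premises of a singleton instance of type $q$. Hence $[i,jk]_T$ holds, and it gives $[i,j]_S$ by (\ref{eq:def}).

The case $x = k \in K$ is the same: either $[I,K]_C$ applies, or $S$ and $C$ disagree on some $j \in J$ and $[i,jk]_T$ gives $[i,k]_S$.

\medskip
\underline{Proof of (a)}
\smallskip

The equalities are (\ref{eq:inverse}), and CI0 follows from ci0 because (\ref{eq:def}) treats $I$ and $J$ alike. By the converse of (R), $I \ci JK | L$ implies every triplet in the table. For $1 \leq q \leq r$, we have just shown that the two triplets in row $q$ imply $I \ci JK | L$. Together, these facts give CI$q$.

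\medskip
\underline{Proof of (b)}
\smallskip

Put $\E = \el(\M)$. Then $\E$ satisfies ci0-$r$: the properties ci0, ci2 and ci3 are instances of CI0, CI2 and CI3, and both sides of ci1 are equivalent to $i \ci_{\M} jk | L$ by CI1. So, by (a), $\M$ and $m(\E)$ both satisfy CI0-1, and they have the same elementary triplets. Up to CI0, any other triplet has the form $I \ci JK | L$ with $J$ and $K$ non-empty. By CI1, it belongs to either set exactly when $I \ci J | KL$ and $I \ci K | L$ both belong to that set. Induction on the total size of the first two entries gives $\M = m(\E)$. Finally, $e(\M) = \E$ by (\ref{eq:inverse}).
\end{proof}

\begin{example}
We follow the induction for contraction with $I = i$, $J = 12$, $K = 3$ and $L = \emptyset$, so that $C = 3$. The premises provide $i \ci 1|3$, $i \ci 2|3$, $i \ci 1|23$, $i \ci 2|13$ and $i \ci 3|\emptyset$. The sets $S$ at distance one from $C$ add $i \ci 1|\emptyset$, $i \ci 2|\emptyset$, $i \ci 3|1$ and $i \ci 3|2$. Those at distance two add $i \ci 2|1$, $i \ci 1|2$ and $i \ci 3|12$. For instance, $S = 1$ and $x = 2$ lead to $T = 13$, where ci1 is applied to $i \ci 2|13$ and $i \ci 3|1$. This accounts for all twelve components of $i \ci 123|\emptyset$.
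\end{example}

\section{Operations}\label{sec:operations}

The proof of the theorem is complete. We now note that its two companion results, \cite[Lemmas 2 and 3]{Pena}, also follow in a few lines.

\subsection{Closure}

Fix $r \in \{1,2,3\}$. Let $\M^*$ be the smallest superset of $\M$ that satisfies CI0-$r$, and $\E^*$ the smallest set of elementary triplets that contains $\E$ and satisfies ci0-$r$.

\begin{corollary}
For every set of triplets $\M$, we have $\M^* = m(e(\M)^*)$ and $e(\M)^* = e(\M^*) = \el(\M^*)$. For every set of elementary triplets $\E$, we have $m(\E)^* = m(\E^*)$ and $\E^* = e(m(\E)^*) = \el(m(\E)^*)$.
\end{corollary}

\begin{proof}
By Theorem \ref{the:main}, $e$ and $m$ are mutually inverse on closed sets, and they clearly preserve inclusion. By definition, $e(\M) \subseteq \mathcal{F}$ if and only if $\M \subseteq m(\mathcal{F})$. So they match the closed supersets of $\M$ with those of $e(\M)$, and hence the smallest with the smallest. With Theorem \ref{the:main}(b), this gives the first claim. For the second, take $\M = m(\E)$ and use (\ref{eq:inverse}).
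\end{proof}

\subsection{Membership}

The second and third tests below are stated in \cite{Pena} under ci0-2 and ci0-3. Here they need fewer assumptions.

\begin{corollary}
Let $I = i_1 \ldots i_a$ and $J = j_1 \ldots j_b$, and let $\E$ satisfy ci0. Then $I \ci_{m(\E)} J | K$ is equivalent to
\begin{itemize}
\item $i_s \ci_{\E} j_t | i_1 \ldots i_{s-1} j_1 \ldots j_{t-1} K$ for all $s$ and $t$, if $\E$ satisfies ci1;
\item $i \ci_{\E} j | IJK \setminus ij$ for all $i \in I$ and $j \in J$, if $\E$ satisfies ci2;
\item $i \ci_{\E} j | K$ for all $i \in I$ and $j \in J$, if $\E$ satisfies ci3.
\end{itemize}
\end{corollary}

\begin{proof}
In the first case, split $I$ and then $J$ into singletons by CI0-1. In the other two, put $C = IJK$ and $C = K$, respectively. By CI0, (R) of type 2 or 3, and the converse of (R), either argument of $[I,J]_C$ can be split repeatedly while $C$ stays fixed. So $[I,J]_C$ is equivalent to the conjunction of $[i,j]_C$ over $i \in I$ and $j \in J$.
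\end{proof}

\section{Discussion}\label{sec:discussion}

The proof has a simple picture. For fixed $i$, regard $[i,x]_S$ as marking the edge in direction $x$ at the vertex $S$ of the cube of subsets of $V$. Each of ci1, ci2 and ci3 says that two marked sides meeting at a certain corner of a square force the whole square to be marked. They differ only in which corner this is. In a square with one direction in $J$ and one in $K$, the required corner is always the one nearest to $C$. Thus the marks spread outwards from $C$, whichever property is being lifted.

The inductions in \cite{Pena} split a set into two parts, and they need CI1 to take triplets apart and reassemble them. That is why the semigraphoid case must be available beforehand. The induction on distance uses only the one elementary property being lifted, and does not even use symmetry. It therefore proves the semigraphoid case too, and the passage to graphoids and compositional graphoids costs only two more rows in a table.

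\end{document}
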